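# The Cost of a Common Smoothing Factor in Gaussian Radial-Basis-Function Networks

Claude

*Autonomous unpublished manuscript*

Park and Sandberg proved that radial-basis-function (RBF) networks remain universal approximators when all kernel nodes share one smoothing factor. Their theorem does not say how many additional nodes this restriction costs. The known optimal rates for Gaussian approximation of functions with local singularities use many different smoothing factors at once.

This paper determines the cost for the Gaussian kernel. We find the exact exponent of best $N$-node approximation on Besov classes, in $L^p$ for $1\le p\le2$ in every dimension, and for $1\le p\le\infty$ in dimensions one and two. For mean-square error in dimension at least two, a common smoothing factor gives either the rate of networks with free smoothing factors or the square of the rate of a uniform grid, whichever is slower. In dimension one the square is replaced by the power $3/2$. Networks attaining these exponents have their centroids near a real analytic arc whose complex continuation behaves like a space-filling curve.

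## 1 Introduction

Once two families of networks are known to be universal, the choice between them depends on how large a network must be to reach a given accuracy. This paper makes that comparison for the two standard families of RBF networks.

With $r$ inputs and the kernel $K(x)=\exp(-|x|^2/2)$, a network with $N$ kernel nodes computes

$$q(x)=\sum_{k=1}^N w_k\,K\!\left(\frac{x-z_k}{\sigma_k}\right),\qquad w_k\in\mathbb R,\ z_k\in\mathbb R^r,\ \sigma_k>0. \tag{1.1}$$

Park and Sandberg (1991) showed that universality survives the requirement $\sigma_1=\dots=\sigma_N$, where the common value may depend on the target and on the accuracy. Their approximants are Riemann sums over a uniform grid, so the finest feature of the target dictates the node density everywhere. With free smoothing factors one can instead put wide nodes where the target is smooth and narrow nodes where it is not. This achieves the rates of adaptive wavelet approximation (Kyriazis and Petrushev 2002; Hangelbroek and Ron 2010). How much of this adaptivity is available with a single smoothing factor?

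Suppose the target has $s$ derivatives in $L^\tau$ and the error is measured in $L^p$ on a cube, where $\tau\le p$. The number $\delta=1/\tau-1/p$ measures how unevenly the smoothness may be distributed. We assume $s>r\delta$, the condition for compactness of the class. A uniform grid gives error of order $N^{-(s/r-\delta)}$, and free smoothing factors give $N^{-s/r+o(1)}$. We prove that a common smoothing factor gives $N^{-\alpha+o(1)}$, where

$$\alpha=\begin{cases}\min\{s,\ \tfrac32(s-\delta)\}, & r=1,\\[2pt] \min\{s/r,\ 2(s/r-\delta)\}, & r\ge2.\end{cases} \tag{1.2}$$

The upper bound holds for all $1\le p\le\infty$. It is best possible if $p\le2$, if $r\le2$, or if $\alpha=s/r$. The lower bounds place no restriction on weights, centroids, or the value of the smoothing factor.

The upper bound rests on the following fact. Real translates of one Gaussian can reproduce all the modulated Gaussians $e^{i\xi\cdot x}K(x)$ with $|\xi|\le R$. On the line this takes about $R^2$ translates, although these functions have only about $R$ degrees of freedom, and a tensor product in $r$ variables takes $R^{2r}$. We show that for $r\ge2$ only $R^{r+o(1)}$ translates are needed, essentially one per degree of freedom.

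Section 2 contains the statements and proofs. Section 3 compares them with earlier work and describes what remains open.

## 2 Main Results

Let $T_N$ be the set of functions 1.1. Let $S_N(\sigma)$ be the subset in which every $\sigma_k$ equals $\sigma$, and put $S_N=\bigcup_{\sigma>0}S_N(\sigma)$. Throughout,

$$N\ge2,\qquad 1\le p\le\infty,\qquad 0<\tau\le p,\qquad \delta=1/\tau-1/p,\qquad s>r\delta.$$

With $\kappa=\max(r,2)$, formula 1.2 reads $\alpha=\min\{s/r,\ (1+r/\kappa)(s/r-\delta)\}$. The letters $c,C$ denote positive constants depending at most on $r,s,\tau,p$.

Write $Q=[-1,1]^r$, and let $U$ be the set of real functions in the unit ball of the Besov space $B^s_{\tau,\infty}(\mathbb R^r)$. For a family $S$ of networks, define

$$E(U,S)=\sup_{f\in U}\ \inf_{q\in S}\ \|f-q\|_{L^p(Q)}.$$

We use three standard facts (Triebel 1983, Chapters 1 and 2; Frazier and Jawerth 1985). The spectrum of a function means the support of its Fourier transform.

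**(B1)** Each $f\in U$ is a sum $\sum_{j\ge0}f_j$, where $f_j$ is real, has spectrum in $\{|\xi|\le2^{j+1}\}$, and satisfies $\|f_j\|_\tau\le C2^{-js}$.

**(B2)** Let $0<\tau\le\infty$, and let $g\in L^\tau$ have spectrum in $\{|\xi|\le2/h\}$. Then $\|g\|_b\le Ch^{r/b-r/\tau}\|g\|_\tau$ for $\tau\le b\le\infty$. The samples of $g$ on any translate of $h\mathbb Z^r$ have $\ell^\tau$ norm at most $Ch^{-r/\tau}\|g\|_\tau$. Multiplying $\hat g(\xi)$ by a fixed smooth function of $h\xi$ increases $\|g\|_\tau$ by at most a constant factor.

**(B3)** For fixed $\chi\in C_c^\infty(\mathbb R^r)$ and dyadic $h\le1$, the Besov norm of $\sum_{k\in\mathbb Z^r}a_k\chi(x/h-k)$ is at most $C_\chi h^{r/\tau-s}\|a\|_{\ell^\tau}$.

We begin with the curve that will carry the centroids. For a function $u$ on the unit circle, $P[u](t)$ denotes its Poisson integral at a point $t$ of the open unit disc.

**Lemma 1.** *There is a constant $C_0$, depending only on $r$, with the following property. For every $R\ge2$ there are a number $\eta\in(0,1/4]$ with*

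$$\eta^{-1}\le CR^\kappa e^{C\sqrt{\log R}}$$

*and a continuous map $\phi$ from the closed unit disc to $\mathbb C^r$, holomorphic in the open disc and real on $(-1,1)$, such that for every $\xi\in[-R,R]^r$ some point $t$ with $|t|=1-\eta$ satisfies*

$$P\big[|\phi-i\xi|^2\big](t)\le C_0^2. \tag{2.1}$$

**Proof.** Using the principal square root, put

$$\psi(t)=\frac{4(t-1)}{1+t+\sqrt{2+2t^2}}.$$

The denominator has positive real part on the closed disc. Thus $\psi$ is continuous there, holomorphic inside, and real on $(-1,1)$. For $|\theta|\le3/2$,

$$\gamma(\theta):=-i\psi(e^{i\theta})=\frac{4\sin(\theta/2)}{\cos(\theta/2)+\sqrt{\cos\theta}}$$

is real. Since $\gamma$ is odd there and $\gamma(1)>1$, the set $\gamma([-1,1])$ contains $[-1,1]$. Also, $\psi$ is holomorphic near the arc $\Gamma=\{e^{i\theta}:|\theta|\le3/2\}$, so there is a $C_1\ge1$ with

$$|\psi(t)-\psi(w)|\le C_1|t-w|\qquad(|t|\le1,\ w\in\Gamma). \tag{2.2}$$

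Let $L=1$ if $r=1$, and $L=\lceil\sqrt{\log R}\,\rceil$ otherwise. Put $B=\lceil R^{1/L}\rceil$, $\Lambda=\lceil4\pi C_1\rceil B$, and $\lambda_m=\Lambda^m$. Write each $m\in\{0,\dots,rL-1\}$ as $m=rj+\nu-1$ with $0\le j<L$ and $1\le\nu\le r$. Let $a_m=B^{L-j}$, and let $e_m$ be the $\nu$th coordinate vector. Define

$$\phi(t)=\sum_{m=0}^{rL-1}a_m\,\psi(t^{\lambda_m})\,e_m.$$

Roughly speaking, each term will supply one base-$B$ digit of one coordinate of $\xi$.

Fix $\xi\in[-R,R]^r$. Let $s_m(\theta)=\sum_{k=0}^{j}a_{m-rk}\gamma(\lambda_{m-rk}\theta)$, with $s_m=0$ for $m<0$. Starting from $\theta_{-1}=0$, we choose numbers $\theta_m$ such that the intervals $I_m=\{\theta:|\theta-\theta_m|\le2\pi/\lambda_{m+1}\}$ are nested and

$$e^{i\lambda_m\theta}\in\Gamma,\qquad |s_m(\theta)-\xi_\nu|\le a_m/B\qquad(\theta\in I_m). \tag{2.3}$$

Suppose this has been done for the indices below $m$. The number $\xi_\nu-s_{m-r}(\theta_{m-1})$ is real and has modulus at most $a_m$. This follows from 2.3 if $j\ge1$, and from $R\le B^L$ if $j=0$. It therefore equals $a_m\gamma(\omega)$ for some $\omega\in[-1,1]$. Choose $\theta_m$ within $\pi/\lambda_m$ of $\theta_{m-1}$ so that $\lambda_m\theta_m\equiv\omega\pmod{2\pi}$.

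Then $I_m\subset I_{m-1}$, and the first part of 2.3 holds because $2\pi/\Lambda\le1/2$. For $\theta\in I_m$, inequality 2.2 gives

$$\begin{aligned}|s_m(\theta)-\xi_\nu|&\le a_m|\gamma(\lambda_m\theta)-\gamma(\omega)|+|s_{m-r}(\theta)-s_{m-r}(\theta_{m-1})|\\&\le2\pi C_1a_m\Big(\Lambda^{-1}+\sum_{k=1}^{j}(B/\Lambda^r)^k\Big).\end{aligned}$$

The last sum is empty if $r=1$. If $r\ge2$ it is at most $1/\Lambda$, because $B/\Lambda^r\le1/(2\Lambda)$. The right side is thus at most $4\pi C_1a_m/\Lambda\le a_m/B$, which completes the induction.

Put $w=e^{i\theta_{rL-1}}$. By 2.3, every $w^{\lambda_m}$ lies in $\Gamma$, and $|\phi(w)-i\xi|\le\sqrt r$. Define

$$W=\sum_m a_m\sqrt{\lambda_m},\qquad \eta=W^{-2},\qquad t=(1-\eta)w.$$

On the circle $|z|=1$ we have $|z^\lambda-w^\lambda|^2=2-2\operatorname{Re}\big((z\bar w)^\lambda\big)$. The Poisson integral of this function at $t$ is $2-2(1-\eta)^\lambda\le2\lambda\eta$. By 2.2 and Minkowski's inequality,

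$$\big(P[|\phi-\phi(w)|^2](t)\big)^{1/2}\le\sum_m C_1a_m\sqrt{2\lambda_m\eta}=\sqrt2\,C_1.$$

This gives 2.1 with $C_0=\sqrt2\,C_1+\sqrt r$.

It remains to estimate $W$, which is at least $B\ge2$. If $r=1$, then $W^2=B^2\le4R^2$. If $r\ge2$, then $B^2\le\Lambda^r$, so $a_m^2\lambda_m\le B^2\Lambda^{rL}$ for every $m$. Since $B\le2R^{1/L}\le2e^{\sqrt{\log R}}$, we obtain

$$W^2\le(rL)^2B^2\Lambda^{rL}\le CR^re^{C\sqrt{\log R}}.\qquad\blacksquare$$

The next theorem converts this curve into a set of real centroids. Let $X$ be the complex Banach space $L^1(\mathbb R^r)\cap L^\infty(\mathbb R^r)$ with norm $\max(\|\cdot\|_1,\|\cdot\|_\infty)$. This norm dominates every $L^p$ norm.

**Theorem 1.** *For $R\ge2$ and $0<\epsilon\le1/2$ there is a set $Z\subset\mathbb R^r$ with*

$$\#Z\le CR^\kappa e^{C\sqrt{\log R}}\,\big(\log(1/\epsilon)\big)^{r+1}$$

*such that each function $e^{i\xi\cdot x}K(x)$, $\xi\in[-R,R]^r$, is within $\epsilon$ in $X$ of the complex span of $\{K(\cdot-z):z\in Z\}$.*

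**Proof.** Extend $K$ to $\mathbb C^r$ by $K(\zeta)=\exp(-\frac12\sum_\nu\zeta_\nu^2)$. The map $\zeta\mapsto K(\cdot-\zeta)$ is entire with values in $X$. For $\zeta=a+ib$ with $a,b\in\mathbb R^r$,

$$K(x-\zeta)=e^{|b|^2/2}g_\zeta(x),\qquad g_\zeta(x):=e^{ib\cdot(x-a)}K(x-a), \tag{2.4}$$

and $\|g_\zeta\|_X=\|K\|_X$.

Take $\phi$ and $\eta$ from Lemma 1. Choose $H$ holomorphic in the disc with $\operatorname{Re}H=\frac12P[|\operatorname{Im}\phi|^2]$, and put

$$F(t)=e^{-H(t)}K(\cdot-\phi(t)).$$

Then $F$ is holomorphic with values in $X$, and $\|F(t)\|_X=\|K\|_Xe^{-v(t)/2}$, where

$$v(t)=P[|\operatorname{Im}\phi|^2](t)-|\operatorname{Im}\phi(t)|^2.$$

This is the variance of $\operatorname{Im}\phi$ with respect to harmonic measure at $t$, so $v\ge0$. By Cauchy's estimates, all Taylor coefficients of $F$ at $0$ have norm at most $\|K\|_X$. Hence the Taylor polynomial of degree $n-1$ differs from $F$ by at most $\|K\|_X\eta^{-1}e^{-n\eta}$ on the circle $|t|=1-\eta$.

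As $n$ distinct real points $t_1,\dots,t_n$ tend to $0$, the Lagrange polynomial interpolating $F$ at them converges to this Taylor polynomial, uniformly on the disc. Fix points for which the error bound is at most doubled. Every value of the Lagrange polynomial lies in the span $V$ of the functions $K(\cdot-\phi(t_k))$, whose centroids are real.

Given $\xi$, take $t$ as in Lemma 1 and put $\zeta=\phi(t)=a+ib$. A variance does not exceed the second moment about any point, so 2.1 gives $v(t)\le C_0^2$. By Jensen's inequality, 2.1 also gives $|\zeta-i\xi|\le C_0$. Since $g_\zeta$ is $F(t)$ times a scalar of modulus $e^{v(t)/2}$,

$$\operatorname{dist}_X(g_\zeta,V)\le C\eta^{-1}e^{-n\eta}. \tag{2.5}$$

We now pass from $\zeta$ to $i\xi$. Let $Y$ be the uniform grid of $\ell^r$ points in $[0,1]^r$, where $\ell\ge2$, and let $l_y$, $y\in Y$, be its tensor-product Lagrange polynomials. For $\beta\in\mathbb C^r$ with $|\beta|\le C_0$,

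$$\sum_{y\in Y}|l_y(\beta)|\le C^\ell,\qquad\Big\|K(\cdot-\beta)-\sum_{y\in Y}l_y(\beta)K(\cdot-y)\Big\|_X\le C2^{-\ell}. \tag{2.6}$$

Indeed, in one variable the first sum is at most $(2e(C_0+1))^{\ell-1}$. Hermite's remainder formula on a circle of radius $\rho$ bounds the one-variable interpolation error by $C_\rho((C_0+1)/(\rho-1))^\ell$. Interpolating in one variable at a time, with $\rho$ a large constant, gives 2.6.

Take $\beta=i\xi-\zeta$. By 2.4,

$$e^{i\xi\cdot x}K(x)=e^{-|\xi-b|^2/2}e^{ib\cdot x}K(x-a-\beta),$$

while $e^{ib\cdot x}K(x-a-y)$ is a unimodular constant times $g_\zeta(x-y)$. Let

$$Z=\{\phi(t_k)+y:1\le k\le n,\ y\in Y\},$$

a set independent of $\xi$. By 2.5 and 2.6, the distance in the theorem is at most $C2^{-\ell}+C^{\ell}\eta^{-1}e^{-n\eta}$. This is at most $\epsilon$ for suitable $\ell\le C\log(1/\epsilon)$ and $n\le C\eta^{-1}(\ell+\log(1/\eta))$. Finally, $\#Z\le n\ell^r$. $\blacksquare$

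It follows that a narrow node can be assembled from wide ones.

**Corollary 1.** *For $R\ge2$ and $0<\epsilon\le1/2$ there is a $q\in S_n(1)$ with $\|K(R\,\cdot)-q\|_X\le\epsilon$ and*

$$n\le CR^\kappa e^{C\sqrt{\log R}}\big(\log(2/\epsilon)\big)^C.$$

**Proof.** The function $K(Rx)$ is the average of $e^{i\xi\cdot x}K(x)$ over a centered normal vector $\xi$ with covariance $(R^2-1)I$. For $R'=CR\sqrt{\log(2/\epsilon)}$, the values of $\xi$ outside $[-R',R']^r$ contribute at most $\epsilon/2$ in norm. Apply Theorem 1 with $R'$ and $\epsilon/2$, use the convexity of the distance to a subspace, and take real parts. $\blacksquare$

We can now prove the upper bound.

**Theorem 2.** *For every $r\ge1$ and $1\le p\le\infty$,*

$$E(U,S_N)\le CN^{-\alpha}e^{C\sqrt{\log N}}.$$

**Proof.** Fix an integer $J\ge1$, and put $\sigma=2^{-J}$ and $J'=\lfloor(1+r/\kappa)J\rfloor$. Write $A\preceq A'$ for $A\le Ce^{C\sqrt J}A'$. We construct a network with smoothing factor $\sigma$, with $\preceq2^{Jr}$ nodes, and with error $\preceq2^{-Jr\alpha}$. The theorem follows on taking the largest $J$ for which the bound on the number of nodes is at most $N$. For bounded $N$ the zero network suffices.

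Let $f=\sum f_j\in U$ be as in (B1). By (B2),

$$\sum_{j>J'}\|f_j\|_p\le C2^{-J'(s-r\delta)}\le C2^{-Jr\alpha}.$$

It remains to approximate the coarse piece $g=\sum_{j\le J}f_j$, for which we put $h=\sigma$, and the fine pieces $g=f_j$, $J<j\le J'$, for which we put $h=2^{-j}$. Each piece has spectrum in $\{|\xi|\le2/h\}$ and satisfies $\|g\|_\infty\le C2^{CJ}$.

Define $u$ by $\hat u(\xi)=(2\pi)^{-r/2}e^{h^2|\xi|^2/2}\hat g(\xi)$. Then

$$g(x)=\int u(hy)K(x/h-y)\,dy. \tag{2.7}$$

By (B2), $\|u\|_\tau\le C\|g\|_\tau$ and $\|u\|_\infty\le C\|g\|_\infty$. Replace 2.7 by the Riemann sum

$$\tilde g(x)=\sum_{k\in\mathbb Z^r}c_kK(x/h-k/J),\qquad c_k=J^{-r}u(hk/J).$$

By Poisson summation, $\tilde g(x)-g(x)$ is the sum over $m\in\mathbb Z^r\setminus\{0\}$ of

$$\int u(hy)K(x/h-y)e^{-2\pi iJm\cdot y}\,dy.$$

The function $u(h\,\cdot)$ is entire and bounded by $\|u\|_\infty e^{2|\operatorname{Im}y|}$. Shift the contour by $2\pi J|m|-2$ in the direction $-im/|m|$. The integral is then at most $C\|u\|_\infty\exp(-(2\pi J|m|-2)^2/2)$ in modulus. Hence $\|g-\tilde g\|_\infty\le C2^{CJ}e^{-J^2}$, which is negligible compared with $2^{-Jr\alpha}$.

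For the coarse piece, $\tilde g$ already has smoothing factor $\sigma$. Keep its $\preceq2^{Jr}$ terms with centroids in $2Q$. On $Q$, the other terms total at most $C2^{CJ}\exp(-1/(4\sigma^2))$, which is also negligible.

For a fine piece, apply (B2) to the $J^r$ cosets of $h\mathbb Z^r$ in $(h/J)\mathbb Z^r$. This gives $\|c\|_{\ell^\tau}\preceq2^{-j(s-r/\tau)}$. If $\delta=0$, discard all terms. Otherwise keep the

$$M_j=\lceil2^{Jr-\kappa(j-J)}\rceil$$

terms with the largest $|c_k|$. In either case, the discarded coefficients $c'$ satisfy $\|c'\|_{\ell^p}\le M_j^{-\delta}\|c\|_{\ell^\tau}$. Their contribution has $L^p$ norm at most

$$CJ^rh^{r/p}\|c'\|_{\ell^p}\preceq2^{-Js}\,2^{-(j-J)(s-(r+\kappa)\delta)}. \tag{2.8}$$

The exponent in 2.8 is affine in $j$. It equals $-Js$ at $j=J$ and $-J(1+r/\kappa)(s-r\delta)$ at $j=(1+r/\kappa)J$. Thus the right side is at most $2^{-Jr\alpha}$ for each of the at most $J$ fine pieces.

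Finally, apply Corollary 1 to every retained term of $\tilde f_j$, after translation and dilation, with $R=\sigma/h=2^{j-J}$ and $\epsilon=e^{-J^2}$. Each term is replaced by $\preceq2^{\kappa(j-J)}$ nodes with smoothing factor $\sigma$. The total added error is at most $C2^{CJ}e^{-J^2}$ in the uniform norm. The total number of these nodes is

$$\preceq\sum_{J<j\le J'}M_j2^{\kappa(j-J)}\le2J\,2^{Jr}.\qquad\blacksquare$$

The lower bound comes from a conflict between two requirements. A broad plateau in the target forces $\sigma$ to be large, and a large $\sigma$ limits the sharpness of a peak. The next lemma expresses the first requirement.

**Lemma 2.** *For each cube $Q_0$ there is a $c_1>0$ such that $q\in S_N(\sigma)$ and $\|q-1\|_{L^1(Q_0)}\le c_1$ imply $\sigma\ge c_1N^{-1/r}$.*

**Proof.** By translation and dilation, assume $Q_0=[0,1]^r$. Put $m=\lceil(2N)^{1/r}\rceil$, $M=m^r$, and $a=1/(2m)$. For $u\in[0,a]^r$, consider the $M\times M$ matrix

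$$A_{kl}=q(u+a(k+l))\,K(a(k-l)/\sigma),\qquad k,l\in\{0,\dots,m-1\}^r.$$

For a single node of $q$, the terms involving $k\cdot l$ cancel in the exponent. Each node therefore contributes a matrix of rank at most one, and $\operatorname{rank}A\le N\le M/2$.

Let $\Pi$ be the orthogonal projection onto $\ker A$. Its entries have modulus at most one, so

$$M/2\le\operatorname{tr}\big((I-A)\Pi\big)\le\sum_{k,l}|(I-A)_{kl}|.$$

Put $\beta=\sum_{k\in\mathbb Z^r\setminus\{0\}}K(ak/\sigma)$. The sum on the right is at most

$$M\beta+(1+\beta)\sum_{n\in\{0,\dots,2m-2\}^r}|q(u+an)-1|.$$

Averaging over $u$ gives $1/2\le\beta+(1+\beta)2^r\|q-1\|_{L^1(Q_0)}$. If $\sigma\le ca$ with $c$ small, then $\beta\le1/4$, and so $\|q-1\|_{L^1(Q_0)}\ge2^{-r}/5$. $\blacksquare$

Two estimates limit the sharpness of a peak. The first adapts an argument of Borwein and Erdélyi (2006) for shift-invariant spaces.

**Lemma 3.** *If $1\le p\le2$, $q\in S_N(\sigma)$, and $0<a\le\sigma$, then for every $y\in\mathbb R^r$,*

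$$|q(y)|\le C(N/a^r)^{1/p}\|q\|_{L^p(y+aQ)}.$$

**Proof.** We may assume $y=0$ and $a=1$. Write $q(x)=K(x/\sigma)F(x)$, where $F$ belongs to a space $V$ spanned by $N$ real exponentials. The factor $K(x/\sigma)$ lies between $e^{-r/2}$ and $1$ on $Q$, so it suffices to prove the inequality for $F\ne0$.

For $b>0$, take an orthonormal basis $\{F_k\}$ of $V$ in $L^2((b/2)Q)$. At some point $x_0$ of this cube, $\sum_kF_k(x_0)^2\le Nb^{-r}$. Since $V$ is translation invariant, we can expand $F(\cdot+z-x_0)$ in this basis. The Cauchy–Schwarz inequality gives

$$|F(z)|^2\le Nb^{-r}\int_{z+bQ}|F|^2\qquad(z\in\mathbb R^r). \tag{2.9}$$

Let $d(z)=1-\max_\nu|z_\nu|$. Choose $z\in Q$ maximizing $d(z)^{r/p}|F(z)|$, and take $b=d(z)/2$. On $z+bQ$ we have $|F|\le2^{r/p}|F(z)|$. Using this to bound $|F|^{2-p}$ in 2.9, we obtain

$$|F(0)|^p\le d(z)^r|F(z)|^p\le CN\int_Q|F|^p.\qquad\blacksquare$$

The second estimate uses the fact that the centroids are real.

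**Lemma 4.** *If $q\in S_N(\sigma)$ and $0<a\le\sigma/\sqrt N$, then for every $y\in\mathbb R^r$,*

$$|q(y)|\le C\int_{a/4\le|x|\le Na}|q(y+x)|\,|x|^{-r}\,dx.$$

**Proof.** Assume $y=0$. The restriction of $q$ to a line through the origin is a univariate network with the same $N$ and $\sigma$. By averaging over lines, it suffices to treat $r=1$.

After adding terms with zero coefficients if necessary, write

$$F(x):=\frac{q(x)+q(-x)}{2K(x/\sigma)}=\sum_{j=1}^Nc_j\cosh(b_jx),\qquad0\le b_1<\dots<b_N.$$

For distinct $u_1,\dots,u_N\ge0$, the Cauchy–Binet formula gives

$$D(u):=\det\big[\cosh(b_j\sqrt{u_k})\big]_{k,j}=\sum_{0\le n_1<\dots<n_N}\det\Big[\frac{b_j^{2n_l}}{(2n_l)!}\Big]_{l,j}\det\big[u_k^{n_l}\big]_{k,l}.$$

The first determinant in each term is nonnegative, and it is positive when $n_l=l-1$. The second is the Vandermonde determinant $\Delta(u)$ times a Schur polynomial, which has nonnegative coefficients. Therefore $D/\Delta$ is positive and nondecreasing in each variable.

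Let $x_k=(k-\frac12)d$ with $0<d\le a$, and let $u_k=x_k^2$. By Cramer's rule, $F(0)=\sum_k l_kF(x_k)$, where $l_kD(u)$ is the value of $D$ with $u_k$ replaced by $0$. The monotonicity just proved gives

$$|l_k|\le p_k:=\prod_{j\ne k}\frac{u_j}{|u_j-u_k|}=\frac{4\prod_{j=1}^N(j-\frac12)^2}{(2k-1)\,(N-k)!\,(N+k-1)!}.$$

Here $p_1=\prod_{j=2}^N\big(1+\frac1{4j(j-1)}\big)\le2$, and

$$(2k-1)p_k=p_1\prod_{j=1}^{k-1}\frac{N-j}{N+j}\le2e^{-k(k-1)/N}.$$

Since $1/K(x_k/\sigma)\le e^{(k-1/2)^2/N}$, it follows that

$$|q(0)|\le C\sum_{k=1}^N\frac{|q(x_k)|+|q(-x_k)|}{2k-1}.$$

Average this inequality with $\log d$ uniform on $[\log(a/2),\log a]$. A point $x\in[a/4,Na]$ occurs only for indices with $x/a\le k-\frac12\le2x/a$. The sum of $1/(2k-1)$ over these indices is bounded by an absolute constant, and the lemma follows. $\blacksquare$

**Theorem 3.** *The following lower bounds hold.*

*(a) For all $r$ and $p$, $\ E(U,S_N)\ge E(U,T_N)\ge c(N\log N)^{-s/r}$.*

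*(b) If $p\le2$, then $E(U,S_N)\ge cN^{-2(s/r-\delta)}$.*

*(c) If $r\le2$, then $E(U,S_N)\ge cN^{-(1+r/2)(s/r-\delta)}/\log N$.*

*Consequently, if $p\le2$, or $r\le2$, or $s\ge(r+\kappa)\delta$, then*

$$E(U,S_N)=N^{-\alpha+o(1)}\qquad(N\to\infty).$$

**Proof.** For (a) we count sign patterns, in the manner of Maiorov and Meir (2000). Warren's (1968) theorem says that $m$ real polynomials of degree at most $D$ in $\nu\le m$ variables realize at most $(4eDm/\nu)^\nu$ sign vectors in $\{-1,1\}^m$. The bound persists if zero is counted as negative, as one sees by subtracting a small constant from each polynomial.

Let $n$ be a power of two, $h=1/n$, and $m=n^r$. For $q\in T_N$, $u\in\mathbb R^r$, and $k\in\{0,\dots,n-1\}^r$, we can write

$$q(u+hk)=\sum_{j=1}^Nc_j\,b_j^{|k|^2}a_{j1}^{k_1}\cdots a_{jr}^{k_r},$$

where the $(r+2)N$ real numbers $c_j,b_j,a_{j\nu}$ do not depend on $k$. These expressions are polynomials of degree at most $3rn^2$ in those numbers. If $m\ge(r+2)N$, then at most $\exp(CN\log n)$ sign vectors arise as $q$ and $u$ vary.

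A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. Choose $n$ so that $m$ is comparable to a sufficiently large constant times $N\log N$. Then some sign vector $(\varepsilon_k)$ differs from every realizable one in more than $m/4$ places.

Take a nonzero smooth $\chi_1\ge0$ supported in $(0,1)^r$. By (B3), the function

$$f(x)=ch^s\sum_k\varepsilon_k\chi_1(x/h-k) \tag{2.10}$$

lies in $U$. For each $q\in T_N$ and $u\in(0,h)^r$, we have $|f-q|(u+hk)\ge ch^s\chi_1(u/h)$ for at least $m/4$ values of $k$. Integrating over $u$ gives $\|f-q\|_{L^1(Q)}\ge ch^s$, which proves (a).

For (b) and (c), choose $\chi_0\in C_c^\infty$ equal to $1$ on $Q_0=[3/4,1]^r$ and to $0$ on $Q/2$. Choose $\chi\in C_c^\infty$ supported in the unit ball and equal to $1$ for $|x|\le1/2$. By (B3), there is a $c_0>0$ such that

$$f(x)=c_0\chi_0(x)+c_0h^{s-r/\tau}\chi(x/h) \tag{2.11}$$

lies in $U$ for every dyadic $h\le1/4$. The second term has $L^p$ norm $\mu=ch^{s-r\delta}$.

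Let $q\in S_N(\sigma)$ and $\epsilon=\|f-q\|_{L^p(Q)}$. We may assume that $\epsilon$ is below a small constant, since otherwise there is nothing to prove. Lemma 2, applied to $q/c_0$, then gives

$$\sigma\ge a_0:=c_1N^{-1/r},$$

where we may take $c_1\le1/4$. In each case below, $h$ is chosen independently of $q$.

For (b), apply Lemma 3 with $a=a_0$ at each point of the ball $|y|\le h$. This yields

$$\|q\|_{L^p(|y|\le h)}\le C(h^rN^2)^{1/p}\|q\|_{L^p(Q/2)}\le C(h^rN^2)^{1/p}(\mu+\epsilon).$$

Choose $h$ comparable to a small constant times $N^{-2/r}$, so that the right side is at most $(\mu+\epsilon)/2$. Then $\mu\le\epsilon+(\mu+\epsilon)/2$. Thus $\epsilon\ge\mu/3$, which is (b).

For (c), put $a=a_0/\sqrt N$ and choose a dyadic $h\in(a/16,a/8]$. Since $r\le2$, we have $Na\le1/4$. For $|y|\le h/2$, the annulus $a/4\le|x-y|\le Na$ lies in $Q/2$, and $f$ vanishes on it. Lemma 4 and Hölder's inequality give

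$$|q(y)|\le Ca^{-r/p}\epsilon\log N\qquad(|y|\le h/2).$$

Taking $L^p$ norms over this ball, we obtain $ch^{s-r\delta}\le\epsilon+C\epsilon\log N$, which is (c).

The last assertion follows by combining (a), (b), and (c) with Theorem 2. $\blacksquare$

These results also answer a question that involves no smoothness classes: how well can a network with arbitrary smoothing factors be imitated by one with a common factor?

**Corollary 2.** *Let $\mathcal A$ consist of all networks 1.1, with any number of nodes and any smoothing factors, such that $\sum_k|w_k|\le1$. With the error measured in $L^2(Q)$,*

$$E(\mathcal A,S_N)=\begin{cases}N^{-3/4+o(1)},&r=1,\\ N^{-1+o(1)},&r\ge2.\end{cases}$$

*In every dimension, $E(\mathcal A,T_N)\ge c/(N\log N)$. Thus for $r\ge2$, free smoothing factors do not improve the exponent.*

**Proof.** Take $s=r$, $\tau=1$, and $p=2$. The derivatives of $K((x-z)/\sigma)$ of order at most $r$ are bounded in $L^1(2Q)$, uniformly in $z$ and $\sigma$. After multiplication by a fixed smooth cutoff that is supported in $2Q$ and equals $1$ on $Q$, the set $\mathcal A$ is therefore bounded in $W^r_1(\mathbb R^r)\subset B^r_{1,\infty}(\mathbb R^r)$. Theorem 2 gives the upper bounds.

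For the lower bounds, apply 2.7 to the Littlewood–Paley pieces of a fixed function in $C_c^\infty$. The $j$th piece is a mixture of Gaussian nodes with total absolute weight $2^{jr}\|u\|_1$, and these weights are summable over $j$. So the function is a constant multiple of a uniform limit of members of $\mathcal A$. Moreover, $\mathcal A$ is convex, symmetric, and invariant under translations and dilations of the variable. For $s=r$ and $\tau=1$, the coefficients in 2.10 and 2.11 have bounded absolute sums. Fixed multiples of these targets thus lie in the uniform closure of $\mathcal A$, and the proof of Theorem 3 applies. $\blacksquare$

## 3 Conclusions and Discussion

For $p\le2$, and for every $p$ when $r\le2$, a common smoothing factor preserves the exponent $s/r$ exactly when $s\ge(r+\kappa)\delta$. The condition is $s\ge3\delta$ on the line and $s\ge2r\delta$ in higher dimensions. Below this threshold the restriction costs a power of $N$, and one plateau together with one peak is enough to force the loss. Even then, these networks outperform every fixed linear space when $1\le\tau<p\le2$, since the Kolmogorov widths have order $N^{-(s/r-\delta)}$ (see Pinkus 1985).

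The family $S_N$ and the use of a Riemann sum for a convolution come from Park and Sandberg (1991). Quantitative results for Gaussians of one width on a grid were developed by Maz'ya and Schmidt (1996) and Hangelbroek *et al.* (2012), among others. Mhaskar (2004) showed that, under conditions that include a lower bound on the separation of the centroids, Gaussian approximation is essentially a linear process. Theorem 2 shows that unrestricted centroids behave differently.

The rate $N^{-s/r}$ for unevenly smooth functions was obtained with variable smoothing factors by Kyriazis and Petrushev (2002) and Hangelbroek and Ron (2010). The decomposition into scales and the selection of large coefficients in Theorem 2 are standard steps of that theory. The new step is the conversion to a single scale at the cost given by Theorem 1. DeVore and Ron (2010) obtained adaptive rates from translates of one function, but their method uses kernels of finite smoothness, such as surface splines. The class in Corollary 2 generates the bump algebra of Meyer (1992).

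On the line, the resolution limit $\sigma/\sqrt N$ already appears in Erdélyi's (2006) Bernstein inequality for shifted Gaussians. Lemma 4 is a local counterpart, and its comparison with polynomials follows an idea of Borwein and Erdélyi (1996). Nielsen (2026) recently used Gaussians of one width, clustered on a line segment, to disprove Bernstein inequalities proposed by Petrushev. Such clusters produce Hermite functions in one direction. In Theorem 1 the segment is replaced by a curve, so that a single cluster reaches an $r$-dimensional cube of frequencies. The curve is modeled on the space-filling series of Schoenberg (1938) and Salem and Zygmund (1945). We know of no earlier use of such curves for placing centroids. The exponent $\kappa$ in Theorem 1 cannot be lowered, since the proof of Theorem 2 would then contradict Theorem 3.

The results have three limitations. First, they determine exponents and leave a factor $N^{o(1)}$ undetermined. Second, when $r\ge3$, $p>2$, and $s<2r\delta$, we have not shown that the upper bound is sharp. Third, they count nodes and give no useful bound on the weights. The construction uses nearly coincident centroids and heavy cancellation, so it does not by itself provide a stable training procedure.
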